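# Near-Optimal Non-Binary Differential Privacy via Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Torkamani, Ebrahimi, Sadeghi, D'Oliveira, and Médard showed that a binary mechanism prescribed on a boundary-hitting set of datasets has a unique optimal differentially private (DP) extension whenever its values are pairwise compatible. We generalize this theorem to any number $k$ of outputs, with arbitrary prescribed values. Pairwise compatibility is replaced by an explicit condition on $k$ prescribed datasets at a time, which is necessary for an $(\varepsilon,\delta)$-DP extension to exist. Under this condition we construct an $(\varepsilon_k,(k-1)\delta)$-DP extension, where
$$\varepsilon_k=\max\Big\{\varepsilon,\ \log\frac{ke^{2\varepsilon}}{e^{2\varepsilon}+k-1}\Big\}.$$
At every dataset, its error probability is at most $k/2$ times that of any $(\varepsilon,\delta)$-DP extension. The case $k=2$ is the binary theorem. For pure DP, the parameter $\varepsilon_k$ is optimal under our condition for all $k$ and $\varepsilon$. If moreover $k\le e^\varepsilon+1$, then no privacy is lost, the condition characterizes extendability, and the factor $k/2$ is optimal. The main tool is an optimal way of turning weights into probabilities, which caps the weights instead of dividing them by their sum.

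## I. Introduction

Differential privacy [2] requires the output distributions of a mechanism on neighboring datasets to be close. A natural way to design a private mechanism is to choose these distributions on some of the datasets and then extend the choice to the rest. This raises two questions: when does a private extension exist, and how accurate can it be?

For binary queries, Torkamani, Ebrahimi, Sadeghi, D'Oliveira, and Médard [1, Theorem 1] answered both, continuing the work in [3], [4]. They view the datasets as the vertices of a graph, colored by the true value of the query. The mechanism is prescribed on a set that meets every edge whose endpoints have different colors. If the prescribed values are pairwise compatible, then one private extension minimizes the error probability at all datasets simultaneously. Non-binary queries are left open in [1, Section V].

Two kinds of results are known for larger output spaces. Gu et al. [6], extending [5], find the optimal extension when boundary datasets with the same preferences receive identical distributions. They also show that without this homogeneity a best extension can fail to exist, even with three outputs. Borgs, Chayes, Smith, and Zadik [7] allow arbitrary pairwise compatible values, but they turn $\varepsilon$-DP into $2\varepsilon$-DP and give no accuracy guarantee outside the prescribed set. More recently, Liu and Qiu [8] gave correctness conditions for multi-stage extensions in metric DP, with an algorithm for grids.

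We treat arbitrary graphs, arbitrary prescribed values, and any finite number $k$ of outputs. As in [7], we begin with the largest probability that the prescribed datasets allow for each output, which is the classical envelope of McShane [9]. We depart from [7] in three ways. We require these bounds to sum to at least one, we lower the bounds on the wrong outputs, and we normalize by capping. The losses in privacy and accuracy can then be computed exactly, and both vanish at $k=2$.

### A. Main Contributions

- Theorem 1 extends [1, Theorem 1] to every $k$ and every $(\varepsilon,\delta)$. It gives an explicit $(\varepsilon_k,(k-1)\delta)$-DP extension that is within a factor $k/2$ of optimal at every dataset.

- Corollary 2 shows that for pure DP and $k\le e^\varepsilon+1$, a partial mechanism extends if and only if each of its restrictions to $k$ datasets does.

- Theorem 2 proves sharpness of the parameter $\varepsilon_k$, the factor $k/2$, the number $k$ of datasets to be tested, and the threshold $e^\varepsilon+1$.

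- Theorem 3 recovers a pairwise criterion and a unique optimum for $k\le e^\varepsilon+2$, under a sharp accuracy condition on the boundary.

- Theorem 4 determines the privacy cost of normalizing a weight vector. It is at most $(2-2/k)\varepsilon$, with no loss in $\delta$.

### B. Paper Organization

Section II-A fixes the setting, and Section II-B introduces envelopes. Section II-C states the extension theorems. Section II-D presents the normalization and the resulting algorithm. Section III contains the proofs. Sections IV and V discuss a further application and the questions that remain.

## II. Main Results

### A. Private Extensions on Graphs

The datasets form a finite connected graph $\mathcal G(V,E)$, with adjacency $\sim$ and path distance $\operatorname{dist}$. The output space $Q$ has $k\ge2$ elements, called colors. We fix $\varepsilon\ge0$ and $\delta\ge 0$, and write
$$K=e^\varepsilon .$$
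For $c\in[0,\infty)^Q$ and $S\subseteq Q$, let $c(S)=\sum_{j\in S}c_j$. We identify the output $\mathcal M(v)$ of a mechanism with its probability vector, and write $\mathcal M_j(v)=\Pr[\mathcal M(v)=j]$ and $\mathcal M_S(v)=\Pr[\mathcal M(v)\in S]$.

**Definition 1** (Closeness and Privacy). Vectors $c,c'\in[0,\infty)^Q$ are *$(\varepsilon,\delta)$-close* if $c(S)\le e^\varepsilon c'(S)+\delta$ and $c'(S)\le e^\varepsilon c(S)+\delta$ for every proper subset $S\subsetneq Q$. A mechanism $\mathcal M:V\to Q$ is *$(\varepsilon,\delta)$-DP* if $\mathcal M(u)$ and $\mathcal M(v)$ are $(\varepsilon,\delta)$-close whenever $u\sim v$. We omit $\delta$ when it is zero.

Given a true function $T:V\to Q$, the error of $\mathcal M$ at $v$ is $\operatorname{err}_{\mathcal M}(v)=1-\mathcal M_{T(v)}(v)$. Following [1], $\mathcal M$ *dominates* $\mathcal N$ if $\operatorname{err}_{\mathcal M}\le\operatorname{err}_{\mathcal N}$ everywhere. A member of a class of mechanisms is *optimal* if no member dominates it with strict inequality somewhere.

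**Definition 2** (Boundary-hitting Set [1]). A set $H\subseteq V$ is *boundary-hitting* if $T(u)=T(v)$ for all neighbors $u,v\in V\setminus H$.

A *partial mechanism* is a mechanism $\mathcal M':H\to Q$ on a nonempty set $H\subseteq V$. An *extension* of $\mathcal M'$ is a mechanism on $V$ that agrees with it on $H$.

**Definition 3** (Local Extendability). A partial mechanism is *$r$-wise extendable* if its restriction to any set of at most $r$ datasets has an $(\varepsilon,\delta)$-DP extension to $V$.

### B. Envelopes

Let $A(x)=Kx+\delta$. This is an increasing bijection of $\mathbb R$, and $A^n$ denotes its $n$-th iterate for $n\in\mathbb Z$. Let $[x]_+=\max\{x,0\}$.

**Definition 4** (Envelopes). For $j\in Q$ and $S\subseteq Q$, the *upper* and *lower envelopes* of $\mathcal M':H\to Q$ are
$$U_j(v)=\min_{h\in H}A^{\operatorname{dist}(v,h)}\big(\mathcal M'_j(h)\big),\tag{1}$$
$$L_S(v)=\max_{w\in V}\Big[A^{-\operatorname{dist}(v,w)}\Big(1-\sum_{i\notin S}U_i(w)\Big)\Big]_+ .\tag{2}$$
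We say that $\mathcal M'$ satisfies the *envelope condition* if
$$\sum_{j\in Q}U_j(v)\ge1\qquad\text{for every }v\in V.\tag{3}$$

**Proposition 1.** *Every $(\varepsilon,\delta)$-DP extension $\mathcal N$ of $\mathcal M'$ satisfies $\mathcal N_j\le U_j$ and $\mathcal N_S\ge L_S$. If $\mathcal M'$ is $k$-wise extendable, then it satisfies the envelope condition.*

In particular, (3) is necessary for an $(\varepsilon,\delta)$-DP extension to exist.

### C. Characterizing Near-Optimal Extensions

Define
$$\lambda=\max\Big\{1,\frac{kK}{K^2+k-1}\Big\},\qquad \varepsilon_k=\varepsilon+\log\lambda.\tag{4}$$
Since $K^2+k-1-kK=(K-1)(K-k+1)$, we have $\varepsilon_k=\varepsilon$ exactly when $k\le e^\varepsilon+1$ or $\varepsilon=0$. The AM–GM inequality gives $K^2+k-1\ge kK^{2/k}$ and $K^2+k-1\ge2K\sqrt{k-1}$. Hence
$$\varepsilon_k\le\Big(2-\frac2k\Big)\varepsilon\qquad\text{and}\qquad\varepsilon_k\le\varepsilon+\log\frac{k}{2\sqrt{k-1}}.\tag{5}$$
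For instance, $\varepsilon_3<\varepsilon+0.06$ for every $\varepsilon$.

**Theorem 1.** *Let $\mathcal M':H\to Q$ satisfy the envelope condition. Then $\mathcal M'$ has an $(\varepsilon_k,(k-1)\delta)$-DP extension. If $H$ is boundary-hitting, Algorithm 1 returns such an extension $\mathcal M$ with the following property. For every $(\varepsilon,\delta)$-DP extension $\mathcal N$ of $\mathcal M'$ and every $v\in V$,*
$$\mathcal M_j(v)\le\max\Big\{\mathcal N_j(v),\ \tfrac12\operatorname{err}_{\mathcal N}(v)\Big\}\qquad\text{for all }j\ne T(v),\tag{6}$$
*and*
$$\operatorname{err}_{\mathcal M}(v)\le\frac k2\operatorname{err}_{\mathcal N}(v).\tag{7}$$

Together with Proposition 1, this immediately gives two corollaries.

**Corollary 1.** Let $k=2$ and let $H$ be boundary-hitting. For any $(\varepsilon,\delta)$, an $(\varepsilon,\delta)$-DP extension of $\mathcal M'$ exists if and only if $\mathcal M'$ is $2$-wise extendable, and if and only if (3) holds. In that case Algorithm 1 returns the unique optimal one.

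This is [1, Theorem 1]. The criterion and the formula in [1] are written differently, but they describe the same extendable data and, by uniqueness, the same mechanism.

**Corollary 2.** Let $\delta=0$ and $k\le e^\varepsilon+1$. The following are equivalent.

1. $\mathcal M'$ has an $\varepsilon$-DP extension.
2. $\mathcal M'$ is $k$-wise extendable.
3. $\sum_{j}\min_{h\in H}e^{\varepsilon\operatorname{dist}(v,h)}\mathcal M'_j(h)\ge1$ for every $v\in V$.

If they hold and $H$ is boundary-hitting, then one $\varepsilon$-DP extension satisfies (7) against all the others.

The next theorem shows that these statements are sharp.

**Theorem 2.** *Let $\delta=0$, $\varepsilon>0$, and $k\ge3$. In each item below, there are a graph and a partial mechanism $\mathcal M'$ with the stated properties.*

*(a) If $k>e^\varepsilon+1$: $\mathcal M'$ satisfies the envelope condition but has no $\varepsilon'$-DP extension with $\varepsilon'<\varepsilon_k$.*

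*(b) If $k\le e^\varepsilon+1$ and $\rho<k/2$: $\mathcal M'$ is defined on a boundary-hitting set and has $\varepsilon$-DP extensions. For each such extension $\mathcal M$ there are another one, $\mathcal N$, and a dataset $u$ with $\operatorname{err}_{\mathcal M}(u)>\rho\operatorname{err}_{\mathcal N}(u)$.*

*(c) If $\varepsilon'<2\varepsilon$: $\mathcal M'$ is $(k-1)$-wise extendable but has no $\varepsilon'$-DP extension.*

*(d) If $k>e^\varepsilon+1$: $\mathcal M'$ is $k$-wise extendable but has no $\varepsilon$-DP extension. If $k>e^\varepsilon+2$, it can be made $r$-wise extendable for any given $r$.*

By (c), testing fewer than $k$ datasets at a time cannot improve the parameter $2\varepsilon$ of [7]. Testing $k$ of them lowers it to $\varepsilon_k$. By (d), once $k>e^\varepsilon+2$, tests on any bounded number of prescribed datasets cannot guarantee an $\varepsilon$-DP extension. The factor on $\delta$ in Theorem 1 is also needed under (3).

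**Example 1.** Let $V=H$ consist of two neighbors with distributions $(1,0,\dots,0)$ and $(1-(k-1)\delta,\delta,\dots,\delta)$. For $\varepsilon>0$ and small $\delta>0$, the upper envelopes equal the prescribed values, so (3) holds. The set of the last $k-1$ colors has probability $0$ at one dataset and $(k-1)\delta$ at the other.

The factor $k/2$ is forced by boundary data that give the true value a small probability. When this is excluded and $k$ is not too large, the binary theorem holds in its original form.

**Theorem 3.** *Let $\delta=0$, $\varepsilon>0$, and $k\le e^\varepsilon+2$. Let $H$ be boundary-hitting, and suppose that*
$$\mathcal M'_{T(u)}(h)\ge\frac1{e^\varepsilon+1}\qquad\text{whenever }h\in H,\ u\notin H,\ h\sim u.\tag{8}$$
*Then an $\varepsilon$-DP extension exists if and only if $\mathcal M'_j(h)\le e^{\varepsilon\operatorname{dist}(h,h')}\mathcal M'_j(h')$ for all $h,h'\in H$ and $j\in Q$. In that case there is a unique optimal one, given by*
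$$\mathcal M_j(u)=\max_{h\in H}e^{-\varepsilon\operatorname{dist}(u,h)}\mathcal M'_j(h),\qquad j\ne T(u).\tag{9}$$
*For $k\ge3$, uniqueness fails if the constant in (8) is replaced by any smaller one.*

Theorem 3 covers ternary queries for every $\varepsilon>0$, with no homogeneity assumption. The mechanism (9) minimizes the probability of each wrong output separately, so it is optimal however the wrong outputs are ranked. The counterexample in [6, Example 1] has $e^\varepsilon=2$ and a boundary probability $0.2<1/3$, so it violates (8).

### D. Normalization by Capping

A *weight vector* is a vector $c\in[0,\infty)^Q$ with $c(Q)\ge1$. Dividing by $c(Q)$ shrinks all coordinates at the same rate. It is better for privacy to remove the excess mainly from the large coordinates.

If $\lambda>1$, then $1<\lambda<K$ by (4), so there is a unique $\alpha>0$ with
$$\lambda^{1+\alpha}=K.\tag{10}$$

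**Definition 5** (Capping). For $t\in(0,\infty]$ and $x\ge0$, let
$$\varphi_t(x)=\begin{cases}\min\{x,t\},&\lambda=1,\\ (x^{-\alpha}+t^{-\alpha})^{-1/\alpha},&\lambda>1,\end{cases}$$
with $\varphi_t(0)=0$ and $\varphi_\infty(x)=x$. We apply $\varphi_t$ to vectors coordinatewise. The *level* of a weight vector $c$ is the largest $t$ with $\sum_j\varphi_t(c_j)=1$. The *normalization* of $c$ is $\Pi(c)=\varphi_t(c)$ at this level.

The level exists because the sum is continuous and nondecreasing in $t$, tends to $0$ as $t\to0$, and equals $c(Q)\ge1$ at $t=\infty$.

**Theorem 4.** *For every weight vector $c$ we have $\Pi(c)\le c$ coordinatewise, with equality if $c(Q)=1$. If weight vectors $c,c'$ are $(\varepsilon,\delta)$-close, then $\Pi(c)$ and $\Pi(c')$ are $(\varepsilon_k,\delta)$-close.*

**Example 2.** Let $k=3$ and $\varepsilon=\log2$, so that $\lambda=1$. The vectors $c=(\frac12,\frac14,\frac14)$ and $c'=(\frac14,\frac12,\frac12)$ are $\varepsilon$-close. Dividing $c'$ by its sum gives $(\frac15,\frac25,\frac25)$, which differs from $c$ by a factor $5/2$ in the first coordinate. Capping gives $\Pi(c')=(\frac14,\frac38,\frac38)$, which is still $\varepsilon$-close to $c$.

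Call a function $f:V\to[0,\infty)$ *admissible* if $f(u)\le A(f(v))$ whenever $u\sim v$. A proper subset of $Q$ has at most $k-1$ elements, and $\Pi$ does not depend on $\delta$. Theorem 4 therefore has the following consequence.

**Corollary 3.** If the functions $c_j$, $j\in Q$, are admissible and $\sum_jc_j\ge1$ on $V$, then $v\mapsto\Pi(c(v))$ is an $(\varepsilon_k,(k-1)\delta)$-DP mechanism.

Our algorithm applies this to the following weights. For $q\in Q$, define on all of $V$
$$c^q_q=U_q,\qquad c^q_j=\min\Big\{U_j,\ \max\big\{L_{\{j\}},\ \tfrac12L_{Q\setminus\{q\}}\big\}\Big\}\quad(j\ne q).\tag{11}$$
When $q$ is the true value, a wrong color thus receives at most the larger of its own forced probability and half of the forced error.

> **Algorithm 1: The Near-Optimal Extension**
>
> **Input:** Graph $\mathcal G$, true function $T$, parameters $\varepsilon,\delta$, and $\mathcal M'$ on a boundary-hitting set $H$.
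>
> 1. Compute $U_j$ for each $j\in Q$ from (1).
> 2. If (3) fails, report that no $(\varepsilon,\delta)$-DP extension exists, and stop.
> 3. Compute $L_{\{j\}}$ and $L_{Q\setminus\{j\}}$ for each $j\in Q$ from (2).
> 4. Return $\mathcal M(v)=\Pi\big(c^{T(v)}(v)\big)$ for $v\in V$, with $c^q$ as in (11).

The algorithm evaluates $3k$ envelopes, which need only graph distances, and solves one monotone equation in one variable per dataset.

## III. Proofs

### A. Intermediate Lemmas

The first lemma collects the properties of admissible functions.

**Lemma 1.** *If $f$ is admissible and $d=\operatorname{dist}(v,w)$, then $A^{-d}(f(w))\le f(v)\le A^d(f(w))$. If $f$ and $g$ are admissible, so are $\min\{f,g\}$, $\max\{f,g\}$, and $f/2$. For fixed $w$, the functions $A^{\operatorname{dist}(\cdot,w)}(a)$ with $a\ge0$ and $[A^{-\operatorname{dist}(\cdot,w)}(a)]_+$ with $a\in\mathbb R$ are admissible. In particular, so are all $U_j$ and $L_S$.*

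*Proof.* The first claim follows by iterating along a shortest path. The second holds because $A$ is increasing and $A(x)/2\le A(x/2)$.

For the third, note that $A(x)\ge x$ for $x\ge0$, and that the distances from two neighbors to $w$ differ by at most one. The sequence $f_n=A^n(a)$ satisfies $f_n\le f_{n+1}=A(f_n)$. The sequence $g_n=[A^{-n}(a)]_+$ satisfies $g_{n+1}=[A^{-1}(g_n)]_+$, so $g_{n+1}\le g_n\le A(g_{n+1})$. Both functions are therefore admissible. ∎

The next lemma shows that capping two vectors at the same level costs nothing.

**Lemma 2.** *We have $\varphi_t(x)\le x$. If $c,c'$ are $(\varepsilon,\delta)$-close, so are $\varphi_t(c)$ and $\varphi_t(c')$.*

*Proof.* The function $\varphi_t$ is nondecreasing and $1$-Lipschitz, vanishes at $0$, and has $\varphi_t(x)/x$ nonincreasing. This is clear for $\lambda=1$. For $\lambda>1$ it follows from
$$\varphi_t(x)/x=\big(1+(x/t)^\alpha\big)^{-1/\alpha},\qquad\varphi_t'(x)=\big(1+(x/t)^\alpha\big)^{-1-1/\alpha}.$$
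Hence $\varphi_t(x)\le x$, and for all $x,y\ge0$,
$$\varphi_t(x)\le\varphi_t(Ky)+[x-Ky]_+\le K\varphi_t(y)+[x-Ky]_+ .$$
Given $S\subsetneq Q$, let $S'=\{j\in S:c_j>Kc'_j\}$. Then
$$\sum_{j\in S}\big(\varphi_t(c_j)-K\varphi_t(c'_j)\big)\le c(S')-Kc'(S')\le\delta.$$
The reverse inequality is symmetric. ∎

The key lemma compares two levels. If raising the level multiplies one coordinate by more than $\lambda$, then every other coordinate obeys a linear lower bound. This is where the choice (10) is used.

**Lemma 3.** *Let $t'\le t$ and $a,b\ge0$. Put $x=\varphi_{t'}(a)$ and $y=\varphi_{t'}(b)$. If $\varphi_t(a)>\lambda x$, then*
$$\varphi_t(b)\ge\lambda x+K(y-x).$$

*Proof.* **Case 1** ($\lambda=1$): The hypothesis forces $x=t'$, so $y\le x$. Hence $\varphi_t(b)\ge y\ge x+K(y-x)$.

**Case 2** ($\lambda>1$): The hypothesis forces $a>0$, so $x>0$. Let $s=(t')^{-\alpha}-t^{-\alpha}$. By Definition 5, we have $sx^\alpha<1$, $sy^\alpha<1$, and
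$$\varphi_t(a)=x(1-sx^\alpha)^{-1/\alpha},\qquad\varphi_t(b)=y(1-sy^\alpha)^{-1/\alpha}.$$
The hypothesis therefore says that $s>s_0:=(1-\lambda^{-\alpha})/x^\alpha$.

Consider $\psi(z)=z(1-s_0z^\alpha)^{-1/\alpha}$ on $[0,s_0^{-1/\alpha})$, an interval that contains $x$ and $y$. Its derivative $\psi'(z)=(1-s_0z^\alpha)^{-1-1/\alpha}$ is increasing, so $\psi$ is convex. Moreover, $\psi(x)=\lambda x$ and $\psi'(x)=\lambda^{1+\alpha}=K$. Using $s>s_0$ and then the tangent line at $x$,
$$\varphi_t(b)\ge\psi(y)\ge\lambda x+K(y-x).\qquad∎$$

The last two lemmas are needed only for Theorems 2 and 3. For $\delta=0$, closeness means that corresponding coordinates are within a factor $K$ of each other.

**Lemma 4.** *If $s,s'\in[0,K/(K+1)]$ are within a factor $K$ of each other, so are $1-s$ and $1-s'$.*

*Proof.* We have $1-s'\le1-s/K\le K(1-s)$, because
$$K(1-s)-(1-s/K)=(K-1)\big(1-s(K+1)/K\big)\ge0.$$
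The other direction is symmetric. ∎

**Lemma 5.** *Let $\varepsilon>0$, and let $P$ be a probability vector with positive entries and $P_j<1/(K+1)$. There is a neighborhood $O$ of $P$ such that, for every $a$ sufficiently near $P_j$, some probability vector $R$ has the following properties.*

1. *Every probability vector $p$ that is $\varepsilon$-close to $R$ satisfies $p_j\ge a$.*
2. *Every probability vector $p\in O$ with $p_j\ge a$ is $\varepsilon$-close to $R$.*

*The same holds with $p_j\le a$ in place of $p_j\ge a$.*

*Proof.* Take $R_j=Ka$ in the first case and $R_j=a/K$ in the second. For $i\ne j$, put $R_i=P_i(1-R_j)/(1-P_j)$. One of the two closeness inequalities in coordinate $j$ is exactly the asserted bound.

At $a=P_j$ and $p=P$, all the other coordinate inequalities are strict. Indeed, $P_j<1/(K+1)$ gives
$$\frac1K<\frac{1-KP_j}{1-P_j}<1<\frac{1-P_j/K}{1-P_j}<K.$$
They therefore continue to hold for $(a,p)$ near $(P_j,P)$. ∎

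To *pin* an inequality $p_j\ge a$ or $p_j\le a$ at a vertex means to attach a new leaf to it and prescribe this vector $R$ at the leaf.

### B. Proof of Theorem 4

Lemma 2 gives $\Pi(c)\le c$. Equality holds when $c(Q)=1$, since both vectors then have sum one.

Let $c,c'$ be $(\varepsilon,\delta)$-close, with levels $t,t'$. By symmetry, assume $t'\le t$. Put
$$p=\varphi_t(c),\qquad p'=\varphi_{t'}(c'),\qquad d=\varphi_t(c').$$
Then $p'\le d$, and $p,d$ are $(\varepsilon,\delta)$-close by Lemma 2. Fix a nonempty proper subset $S\subset Q$. One direction is immediate:
$$p'(S)\le d(S)\le Kp(S)+\delta.$$
Since $e^{\varepsilon_k}=K\lambda$, it remains to show that $p(S)\le K\lambda p'(S)+\delta$.

**Case 1** ($d_j\le\lambda p'_j$ for all $j\in S$): Here $p(S)\le Kd(S)+\delta\le K\lambda p'(S)+\delta$.

**Case 2** ($d_j>\lambda p'_j$ for some $j\in S$): Let $x=p'_j$, so that $x\le p'(S)$. By Lemma 3, $d_i\ge Kp'_i-(K-\lambda)x$ for every $i$. Sum this over $Q\setminus S$, which has at most $k-1$ elements, and recall that $\lambda\le K$:
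$$Kp(Q\setminus S)+\delta\ \ge\ d(Q\setminus S)\ \ge\ Kp'(Q\setminus S)-(k-1)(K-\lambda)p'(S).$$
Both $p$ and $p'$ are probability vectors, so this rearranges to
$$p(S)\le\Big(k-\frac{(k-1)\lambda}{K}\Big)p'(S)+\frac\delta K.$$
The coefficient is at most $K\lambda$, because $kK\le\lambda(K^2+k-1)$ by (4). ∎

### C. Proof of Proposition 1

Let $\mathcal N$ be an $(\varepsilon,\delta)$-DP extension. Each function $\mathcal N_S$ is admissible, so Lemma 1 gives $\mathcal N_j\le U_j$. Thus $\mathcal N_S(w)\ge1-\sum_{i\notin S}U_i(w)$ for every $w$. A second use of Lemma 1 gives $\mathcal N_S\ge L_S$.

Now let $\mathcal M'$ be $k$-wise extendable, and fix $v$. For each $j$, choose $h_j\in H$ attaining the minimum in (1). Let $\mathcal N$ be an $(\varepsilon,\delta)$-DP mechanism that agrees with $\mathcal M'$ on these at most $k$ datasets. Then $\mathcal N_j(v)\le U_j(v)$ by Lemma 1, and summing over $j$ gives (3). ∎

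### D. Proof of Theorem 1

Every set is boundary-hitting for a constant true function. It therefore suffices to prove the claims about Algorithm 1.

**Part 1** (Each $c^q(v)$ is a weight vector): Fix $q$ and $v$, and omit $v$ from the notation. Taking $w=v$ in (2) gives $L_S\ge1-\sum_{i\notin S}U_i$. Let $J=\{j\ne q:c^q_j<U_j\}$. Outside $J$ we have $c^q_j=U_j$. For $j\in J$ we have $c^q_j=\max\{L_{\{j\}},\frac12L_{Q\setminus\{q\}}\}$.

- If $J=\emptyset$, then $c^q(Q)\ge1$ by (3).
- If $J=\{j\}$, then $c^q(Q)\ge L_{\{j\}}+\sum_{i\ne j}U_i\ge1$.
- If $|J|\ge2$, then $c^q(Q)\ge U_q+2\cdot\frac12L_{Q\setminus\{q\}}\ge1$.

**Part 2** (Extension): For $h\in H$ we have $c^q_j(h)\le U_j(h)\le\mathcal M'_j(h)$ for all $j$. The left-hand sides sum to at least one and the right-hand sides sum to one. Hence
$$c^q(h)=\mathcal M'(h)\qquad\text{for all }q\in Q,\ h\in H.\tag{12}$$
By Theorem 4, $\mathcal M(h)=\mathcal M'(h)$.

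**Part 3** (Privacy): Each $c^q_j$ is admissible by Lemma 1. Let $c(v)=c^{T(v)}(v)$, and consider an edge $u\sim v$. Since $H$ is boundary-hitting, either $T(u)=T(v)$ or an endpoint lies in $H$. In view of (12), in both cases there is a single $q$ with $c(u)=c^q(u)$ and $c(v)=c^q(v)$. So each $c_j$ is admissible, and Corollary 3 shows that $\mathcal M$ is $(\varepsilon_k,(k-1)\delta)$-DP.

**Part 4** (Accuracy): Let $\mathcal N$ be an $(\varepsilon,\delta)$-DP extension. Put $q=T(v)$ and $\gamma=\operatorname{err}_{\mathcal N}(v)$. For $j\ne q$, Theorem 4 and Proposition 1 give
$$\mathcal M_j(v)\le c^q_j(v)\le\max\big\{L_{\{j\}}(v),\tfrac12L_{Q\setminus\{q\}}(v)\big\}\le\max\{\mathcal N_j(v),\gamma/2\}.$$
This is (6). The $k-1$ numbers $\mathcal N_j(v)$ with $j\ne q$ sum to $\gamma$, so at most one of them exceeds $\gamma/2$. Therefore $\operatorname{err}_{\mathcal M}(v)\le\gamma+(k-2)\gamma/2=k\gamma/2$. ∎

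### E. Proof of Theorem 2

**Part (a).** Take a star with center $o$ and leaves $h_j$, $j\in Q$. Let $Z=K^2+k-1$. At $h_j$, prescribe probability $K^2/Z$ for color $j$ and $1/Z$ for every other color.

At each leaf the upper envelopes equal the prescribed values. At $o$ they all equal $K/Z$, and their sum is $kK/Z=\lambda>1$. So (3) holds.

Any extension gives some color $j$ probability at most $1/k$ at $o$. If it is $\varepsilon'$-DP, the edge $o\sim h_j$ gives $e^{\varepsilon'}\ge kK^2/Z=e^{\varepsilon_k}$.

**Part (b).** Here $K\ge2$. Let $m=k-1$, $Q=\{0,1,\dots,m\}$, and $T\equiv0$. Let $S$ range over the $mk/2$ subsets of $\{1,\dots,m\}$ of size one or two. Take vertices $h_S$, $v_S$, and $u_1,\dots,u_m$. Join $h_S$ to $v_S$ by a path of length $n$, called the tail of $S$. Join $u_i$ to $v_S$ by a path of length $n$ whenever $i\in S$. All these paths are internally disjoint.

Let $H$ consist of the vertices $h_S$, and prescribe
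$$\mathcal M'_0(h_S)=(K-1)K^{-n-1},\qquad\mathcal M'_j(h_S)=K^{-3n}\quad(j\notin S\cup\{0\}).$$
The remaining probability is divided equally within $S$. For large $n$, every prescribed probability is at least $K^{-3n}$, and $\mathcal M'_0(h_S)\ge mK^{-3n}$.

*Every extension is inaccurate at some $u_i$.* Let $\mathcal M$ be an $\varepsilon$-DP extension. The tail of $S$ gives $\mathcal M_S(v_S)\ge K^{-1}-mK^{-2n}$. The paths at $u_i$ give
$$\operatorname{err}_{\mathcal M}(u_i)\ge K^{-n}\sum_{j=1}^m\mathcal M_j(v_{\{i,j\}}).$$
Summed over $i$, the right-hand side equals $K^{-n}\sum_S\mathcal M_S(v_S)$. Hence some $i$ satisfies
$$\operatorname{err}_{\mathcal M}(u_i)\ge\frac k2\,K^{-n}\big(K^{-1}-mK^{-2n}\big).\tag{13}$$

*Each $u_i$ has an accurate extension.* Fix $i$. Choose $j(S)\in S$ for every $S$, with $j(S)=i$ whenever $i\in S$. Let $W_j$ consist of $H$ together with the vertices other than $v_S$ on the tails with $j(S)=j$. Define the admissible functions
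$$c_0=U_0,\qquad c_j=\min\{U_j,K^{-\operatorname{dist}(\cdot,W_j)}\}\quad(j\ge1).$$
We check that they sum to at least one. Off the tails, the distance to $H$ is at least $n+1$, so $U_0\ge K-1\ge1$.

Now consider the vertex on the tail of $S$ at distance $d$ from $h_S$. It is at distance at least $3n$ from the rest of $H$. Hence $U_j\ge\min\{1,K^d\mathcal M'_j(h_S)\}$ there, for every $j$. If $d=0$, this gives $c=\mathcal M'(h_S)$. If $d\ge1$, then
$$K^d\big(\mathcal M'_0(h_S)+\mathcal M'_{j(S)}(h_S)\big)\ge2\mathcal M'_0(h_S)+\mathcal M'_S(h_S)\ge1,$$
so $U_0+U_{j(S)}\ge1$. We also have $U_0+K^{-\operatorname{dist}(\cdot,W_{j(S)})}\ge1$. Indeed, the distance is $0$ for $d<n$, while for $d=n$ it is $1$ and $U_0\ge1-1/K$. Thus $c_0+c_{j(S)}\ge1$.

By Corollary 3, $\mathcal N=\Pi\circ c$ is an $\varepsilon$-DP extension. Since $\operatorname{dist}(u_i,W_i)=n+1$ and $\operatorname{dist}(u_i,W_j)=2n$ for $j\ne i$,
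$$\operatorname{err}_{\mathcal N}(u_i)\le K^{-n-1}+mK^{-2n}.\tag{14}$$
The ratio of the bounds (13) and (14) tends to $k/2$ as $n\to\infty$.

**Part (c).** Let $a=1/(2(k-1))$, and fix an integer $n_0\ge1/((K-1)a)$. Join a center $o$ to leaves $h_j$, $j\in Q$, by internally disjoint paths of length $n+n_0$. At $h_j$, prescribe probability $aK^{-2n}$ for color $j$, and divide the rest equally among the other colors.

Omit one leaf $h_l$. We extend the remaining data as follows. On the path to $h_j$ with $j\ne l$, at distance $d\le n$ from $o$, give:

- probability $aK^{-n-d}$ to color $j$;
- probability $aK^{-n+d}$ to each color other than $j$ and $l$;
- the remainder to color $l$.

These definitions agree at $o$. The colors other than $l$ have total probability at most $1/2$, so consecutive vectors are $\varepsilon$-close by Lemma 4.

On the last $n_0$ edges, interpolate linearly to $\mathcal M'(h_j)$. Color $j$ stays constant. Every other color stays at least $a$ and changes by at most $1/n_0\le(K-1)a$ per step. On the path to $h_l$, repeat the vector at $o$. This shows that $\mathcal M'$ is $(k-1)$-wise extendable.

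An extension of all the data gives some color $j$ probability at least $1/k$ at $o$. If it is $\varepsilon'$-DP, then $e^{\varepsilon'(n+n_0)}ae^{-2\varepsilon n}\ge1/k$. For $\varepsilon'<2\varepsilon$, this fails when $n$ is large.

**Part (d).** Let $Q=\{1,\dots,k\}$. In both constructions $H$ is the set of pinning leaves, and $\tau>0$ is sufficiently small. When a pin is omitted, its leaf copies the distribution of its neighbor.

*The case $k>K+1$.* Take an edge $v\sim w$. As reference vectors for Lemma 5, use the uniform vector at $v$ and $(K/k,b,\dots,b)$ at $w$, where $b=(1-K/k)/(k-1)$. The assumption on $k$ gives $1/k<1/(K+1)$ and $1/K<kb<1$. Pin
$$p_2(v)\ge\tfrac1k+\tau,\qquad p_j(v)\ge\tfrac1k\quad(j\ge3),\qquad p_j(w)\le b\quad(j\ge2).$$
These force $p_1(v)\le1/k-\tau$ and $p_1(w)\ge K/k$, so there is no $\varepsilon$-DP extension.

Omit any one of the $2k-2>k$ pins. Meet the other pins with equality, and impose $p_1(w)=Kp_1(v)$. This determines two probability vectors within $O(\tau)$ of the reference vectors. They are $\varepsilon$-close to each other because $1/K<kb<1$, and to the remaining leaves by Lemma 5. So the data are $k$-wise extendable.

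*The case $k>K+2$.* Choose $\eta>0$ so small that $b=(1-\eta)/(k-1)$ satisfies $\eta+b<1/(K+1)$. Take a path $v_0,\dots,v_{2r+2}$. Use the reference probability vectors
$$P=(\eta,b,b,\dots,b)\ \text{ at even vertices},\qquad P'=(K\eta,Kb,b',\dots,b')\ \text{ at odd vertices}.$$
Here $b'/b=(1-K(\eta+b))/(1-\eta-b)$ lies in $(1/K,1)$. For every $j\ge3$, pin $p_j\ge b$ at the even vertices and $p_j\le b'$ at the odd ones. Also pin $p_1(v_0)\ge\eta+\tau$ and $p_1(v_{2r+2})\le\eta$.

In an $\varepsilon$-DP extension, $p_1+p_2$ is at most $\eta+b$ at even vertices and at least $K(\eta+b)$ at odd ones. On each edge of the path, both $p_1$ and $p_2$ must then be exactly $K$ times as large at the odd endpoint. Hence $p_1(v_0)=p_1(v_{2r+2})$, a contradiction.

There are $r+1$ odd vertices, so any $r$ pins leave some odd vertex $v_i$ unpinned. Assign $P$ to $v_i$, and the reference vectors to the vertices after it. Before $v_i$, use the reference vectors with mass moved from color $2$ to color $1$, namely $\tau$ at even vertices and $K\tau$ at odd ones. This is $\varepsilon$-DP on the path, and it is compatible with the chosen pins by Lemma 5. ∎

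### F. Proof of Theorem 3

The pairwise condition is necessary by Lemma 1. Assume that it holds. For every $j\in Q$ and $v\in V$, let $\ell_j(v)=\max_{h\in H}K^{-\operatorname{dist}(v,h)}\mathcal M'_j(h)$. Each $\ell_j$ is admissible and equals $\mathcal M'_j$ on $H$.

**Part 1** (Existence and uniqueness): Fix $q\in Q$. Let $F=T^{-1}(q)\setminus H$ and $s=\sum_{j\ne q}\ell_j$. Every neighbor of $F$ outside $F$ lies in $H$, and satisfies $s\le K/(K+1)$ by (8). We claim that the same bound holds on $F$.

Let $u\in F$, and choose $j\ne q$ with $\ell_j(u)\ge s(u)/(k-1)$. Follow a shortest path from $u$ to a vertex of $H$ attaining the maximum in $\ell_j(u)$. Let $h'$ be the first vertex of $H$ on this path. It is a neighbor of $F$. With $R=K^{\operatorname{dist}(u,h')}$, we have $\ell_j(h')\ge R\ell_j(u)$, and $\ell_i(h')\ge\ell_i(u)/R$ for all $i$. Thus
$$s(h')\ge R\ell_j(u)+\frac{s(u)-\ell_j(u)}R\ge\frac{R+(k-2)/R}{k-1}\,s(u)\ge s(u).$$
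The last step is equivalent to $(R-1)(R-k+2)\ge0$, which holds since $R\ge K\ge k-2$. This proves the claim.

It follows that (9) defines a mechanism extending $\mathcal M'$. On an edge meeting $F$, both endpoints give probability $\ell_j$ to each $j\ne q$ and $1-s$ to $q$. They are $\varepsilon$-close by Lemma 4. Edges inside $H$ are covered by the pairwise condition. So $\mathcal M$ is $\varepsilon$-DP.

Every $\varepsilon$-DP extension $\mathcal N$ satisfies $\mathcal N_j\ge\ell_j$ by Lemma 1. Hence $\mathcal M$ dominates $\mathcal N$, and their errors agree everywhere only if $\mathcal N=\mathcal M$.

**Part 2** (Sharpness): It suffices to treat $Q=\{0,1,2\}$ and $T\equiv0$. For larger $k$, split color $2$ into $k-2$ equal parts. Splitting and merging wrong colors preserve both privacy and error.

Let $\theta$ be slightly smaller than $1/(K+1)$. Put $b=(1-\theta)/2$ and $b'=1-K\theta-b/K$, so that $b/K<b'<b$. Take a path $h_1,u_1,v,u_2,h_2$ and one more vertex $h\sim v$. Prescribe
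$$\mathcal M'(h)=(\theta,b,b),\quad\mathcal M'(h_1)=(K\theta,b',b/K),\quad\mathcal M'(h_2)=(K\theta,b/K,b').$$

Assign $\mathcal M'(h_1)$ to $v$. Give colors $1,2$ the probabilities $(b'/K,b/K^2)$ at $u_1$ and $(b'/K,b'/K)$ at $u_2$. The privacy inequalities hold for colors $1$ and $2$ on all edges, and for color $0$ on $h\sim v$. On the other four edges, the ratio for color $0$ tends to $(K^2+K-1)/K^2\in(1,K)$ as $\theta\to1/(K+1)$. So this is an $\varepsilon$-DP extension, and so is its mirror image.

Suppose an $\varepsilon$-DP extension $\mathcal M$ dominates both. Its error at $u_1$ is at most $b'/K+b/K^2$, while $h_1$ forces $\mathcal M_1(u_1)\ge b'/K$. Thus $\mathcal M_2(u_1)\le b/K^2$, and so $\mathcal M_2(v)\le b/K$. Symmetrically, $\mathcal M_1(v)\le b/K$. Also $\mathcal M_0(v)\le K\theta$. These bounds sum to less than one, a contradiction.

By compactness, each $\varepsilon$-DP extension is dominated by an optimal one. There are therefore at least two optimal extensions. ∎

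## IV. On the Generality of Capping

Theorem 4 is also useful when nothing is prescribed. For any true function $T$, the weights $c_j(v)=e^{-\varepsilon\operatorname{dist}(v,T^{-1}(j))}$ are admissible with $\delta=0$, where $c_j=0$ if $T^{-1}(j)$ is empty. They sum to at least one, since $c_{T(v)}(v)=1$. Corollary 3 gives an $\varepsilon_k$-DP mechanism with
$$\Pr[\mathcal M(v)=j]\le e^{-\varepsilon\operatorname{dist}(v,T^{-1}(j))}\qquad\text{for all }v,j.$$
Dividing the same weights by their sum gives the inverse sensitivity form [11] of the exponential mechanism [10], whose standard analysis yields this bound at privacy $2\varepsilon$. For $k\le e^\varepsilon+1$, capping removes the factor two entirely.

No other normalization that fixes probability vectors achieves a parameter below $\varepsilon_k$. This is clear when $\varepsilon_k=\varepsilon$. Otherwise it follows by applying the normalization to the upper envelopes of the star in Theorem 2(a).

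Two ingredients have precedents. The hard cap is classical water-filling, and clipping has been used for locally private sampling [12]. Also, $\varepsilon_k/\varepsilon\to2-2/k$ as $\varepsilon\to0$. This is Bohnenblust's constant for projections onto hyperplanes of a $k$-dimensional normed space [13]. That linear result suggested Theorem 4, and our star is modeled on its extremal example, the zero-sum hyperplane of $\ell_\infty^k$.

## V. Remaining Questions

Three points are not settled here. First, for $\delta>0$ and $k\ge3$, the envelope condition tests one color at a time and determines $\delta$ only up to the factor $k-1$. A condition involving sets of colors might do better. Second, we proved $k/2$ optimal only for $\delta=0$ and $k\le e^\varepsilon+1$. For larger $k$, the extra budget $\varepsilon_k-\varepsilon$ may allow a smaller factor. Third, for $\varepsilon>0$ and $k>e^\varepsilon+1$, the best pure privacy parameter guaranteed by $k$-wise extendability lies in $(\varepsilon,\varepsilon_k]$, and we do not know its value.

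## References

[1] S. Torkamani, J. B. Ebrahimi, P. Sadeghi, R. G. L. D'Oliveira, and M. Médard, "Optimal binary differential privacy via graphs," arXiv:2310.20486, 2023.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006.

[3] R. G. L. D'Oliveira, M. Médard, and P. Sadeghi, "Differential privacy for binary functions via randomized graph colorings," arXiv:2102.05172, 2021.

[4] S. Torkamani, J. B. Ebrahimi, P. Sadeghi, R. G. L. D'Oliveira, and M. Médard, "Heterogeneous differential privacy via graphs," arXiv:2203.15429, 2022.

[5] Z. Zhou, O. Günlü, R. G. L. D'Oliveira, M. Médard, P. Sadeghi, and R. F. Schaefer, "Rainbow differential privacy," arXiv:2202.03974, 2022.

[6] Y. Gu, Z. Zhou, O. Günlü, R. G. L. D'Oliveira, P. Sadeghi, M. Médard, and R. F. Schaefer, "Generalized rainbow differential privacy," arXiv:2309.05871, 2023.

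[7] C. Borgs, J. Chayes, A. Smith, and I. Zadik, "Private algorithms can always be extended," arXiv:1810.12518, 2018.

[8] R. Liu and C. Qiu, "A graph-based framework for extending metric differential privacy mechanisms," arXiv:2609.14125, 2026.

[9] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.

[10] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. FOCS*, 2007.

[11] H. Asi and J. C. Duchi, "Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms," in *Proc. NeurIPS*, 2020.

[12] H.-Y. Park, S. Asoodeh, and S.-H. Lee, "Exactly minimax-optimal locally differentially private sampling," in *Proc. NeurIPS*, 2024.

[13] F. Bohnenblust, "Convex regions and projections in Minkowski spaces," *Ann. of Math.*, vol. 39, 1938.
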